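\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\numberwithin{equation}{section}
\renewcommand{\theequation}{\arabic{section}.\arabic{equation}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\Rb}{\mathsf{R}}
\newcommand{\Cb}{\mathsf{C}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mse}{\mathrm{mse}}
\newcommand{\ser}{\mathrm{ser}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bp}{\bm{\pi}}
\newcommand{\bv}{\bm{\varpi}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bGa}{\bm{\Gamma}}
\newcommand{\bSi}{\bm{\Sigma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

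\begin{document}

\title{The Reliability Function of Sparse Superposition Codes\\
with Matrix--Vector List Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard efficient decoders for sparse superposition codes, including approximate message passing (AMP), use the design matrix only through matrix--vector products. We determine the best error exponent of such decoders on the AWGN channel. The decoder may return a short list, and it errs if every entry has section error rate above a fixed $\epsilon\in(0,\frac12)$. The error probability is averaged over the Gaussian design. For block length $n$ and $L\gg\log n$ sections, the result holds at every rate, for every section size $M$ (fixed or growing), for every allocation with section powers $O(1/L)$, and for spatial coupling with any fixed base matrix. The exponent is given by a finite-dimensional min--max formula. No decoder with $o(L/\log n)$ products and list size $\exp(o(L))$ exceeds it, whatever its running time. A polynomial-time decoder with a bounded number of products and list size $O(\log M)$ comes arbitrarily close to it. For the exponentially decaying allocation and $M\to\infty$, the exponent is $\Delta_R^3/24+O(\Delta_R^4)$ at fractional gap $\Delta_R$ from capacity, while maximum-likelihood decoding of the same code has an exponent of order at least $\Delta_R^2$.
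\end{abstract}

\section{Introduction}

Consider the additive white Gaussian noise (AWGN) channel with noise variance $\sigma^2$, average input power $P$, and capacity $\mc C=\frac12\log(1+\snr)$, where $\snr=P/\sigma^2$. Below capacity, the error probability of a good code decays exponentially in the block length $n$. Classical theory says a great deal about the exponent under optimal decoding \cite{Gallager,SGB}. Much less is known about how much of it survives when the decoder has to be efficient.

Sparse superposition codes, also called sparse regression codes (SPARCs), are a natural setting for this question. Joseph and Barron \cite{JB12} proved that their error probability under maximum-likelihood decoding is exponentially small at all rates below capacity. They also gave an efficient decoder whose error probability decays exponentially in $n/\log n$ \cite{JB14}. Soft-decision decoders \cite{BC12,CB13} and approximate message passing (AMP) decoders \cite{RGV17,BK17} followed.

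The work closest to ours is that of Rush and Venkataramanan \cite{RV19}. For a polynomial-size dictionary, they bounded the probability that AMP has a large section error rate by a quantity exponentially small in $n/(\log n)^{2T}$, where $T$ is the number of iterations. They left open the true dependence of this probability on the code parameters, as well as the analysis of spatially coupled codes. A bound of the same type for coupled codes was later obtained in \cite{RHV21}, and the non-asymptotic theory of AMP has since been extended to many more iterations in other models \cite{LW22,LW24}. All of these results are upper bounds on a deviation probability. They do not identify an exponent, and they do not say whether a different iterative decoder would be more reliable.

In this paper we find the optimal exponent over all list decoders that access the design matrix through a limited number of matrix--vector products (Theorem \ref{thm:main}). Lists play the same role here as in the classical theory, where they make the sphere-packing exponent attainable at all rates \cite{Gallager,SGB}. The matrix--vector query model has been used to prove lower bounds for principal component analysis \cite{SER18}. Bayes-optimal AMP is known to be optimal among first-order methods \cite{CMW20,MW22} and, in the spiked Wigner model, among low-degree polynomials \cite{FJSW26}. Those results concern the typical estimation error. The exponent is governed by rare events, and the estimator that attains it is a risk-sensitive one in place of the usual posterior mean.

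\subsection{The sparse regression codebook}

The message vector $\bb\in\reals^N$, $N=ML$, consists of $L$ sections of length $M\ge2$. Section $\ell$ has one non-zero entry, with value $\omega_\ell=\sqrt{nP_\ell}$, where $\sum_\ell P_\ell=P$. The positions $j_\ell\in[M]$ of these entries are independent and uniform. The rate is $R=(L\log M)/n$ nats, and the channel output is
\begin{equation}
\mb y=\mb A\bb+\mb w,\qquad \mb w\sim\mc N(\mb 0,\sigma^2\mb I_n).
\end{equation}
To include spatial coupling, split the rows of $\mb A$ into $\Rb$ blocks of $n'=n/\Rb$ rows, and split the sections into $\Cb$ non-empty column blocks. The entries of $\mb A$ are independent, and those in block $(r,c)$ are $\mc N(0,W_{rc}/n)$. The base matrix $\mb W$ is non-negative, has no zero row, and satisfies $\frac1\Rb\sum_rW_{rc}=1$ for each $c$. The standard SPARC is the case $\Rb=\Cb=1$.

Throughout, $P$, $\sigma^2$, $\mb W$, a target $\epsilon\in(0,\frac12)$ and a constant $K_0$ are fixed. We consider any sequence of codes with $n\to\infty$ and
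\begin{equation}\label{eq:assume}
L/\log n\to\infty,\qquad 1/K_0\le R\le K_0,\qquad 0<P_\ell\le K_0/L .
\end{equation}
This allows both fixed $M$ and $M=L^{\mathsf a}$ for a constant $\mathsf a>0$.

\subsection{Notation}

For $\mb x\in\reals^N$, we write $\mb x_{(\ell)}$ for section $\ell$ and $\mb x_c$ for column block $c$, padded with zeros when convenient. In a formula for section $\ell$, the index $c$ is the block containing $\ell$. The $j$th unit vector of $\reals^M$ is $\mb i_j$, and $^*$ denotes transposition. Inequalities and minima ($\wedge$) between vectors are entrywise. The letters $K$ and $\kappa$ denote positive constants that depend only on the fixed quantities above and may change from line to line. Finally,
\begin{equation}
\dd(x):=\tfrac12(x-1-\log x)=\KL\big(\mc N(0,x)\,\|\,\mc N(0,1)\big),\qquad \dd_+(x):=\dd(\max\{x,1\}).
\end{equation}

\subsection{Matrix--vector decoders}

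A \emph{$(T,S)$-decoder} is given $\mb y$ and the code parameters, and may use private randomness. It requests at most $T$ products of the form $\mb A\mb u$ or $\mb A^*\mb v$. Each query may be any measurable function of what the decoder has seen so far. It then outputs a list of at most $S$ message vectors. Its error probability is
\begin{equation}
P_e:=\PP\Big(\frac1L\sum_{\ell=1}^L\mb 1\{\hat\bb_{(\ell)}\ne\bb_{(\ell)}\}>\epsilon\ \text{ for every $\hat\bb$ in the list}\Big),
\end{equation}
taken over $\mb A$, $\mb w$, $\bb$ and the private randomness. For $S=1$ this is the deviation probability studied in \cite{RV19}. The decoders of \cite{JB14,BC12,CB13,RGV17,BK17,RHV21} are of this form, with $S=1$ and a bounded number of products per iteration.

\subsection{Structure of the paper and main contributions}

\begin{itemize}
\item Section \ref{sec:scalar} defines the exponent $E_n$ in terms of a Gaussian channel that acts separately on each section. It also shows that a tilted form of state evolution can be brought to a halt at a cost close to $E_n$ (Lemma \ref{lem:barrier}).
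\item Section \ref{sec:main} states the main result, that $E_n$ is the optimal exponent (Theorem \ref{thm:main}). For uncoupled codes with $M\to\infty$ the formula becomes elementary (Theorem \ref{thm:large}). Near capacity it gives a strict gap between matrix--vector and maximum-likelihood decoding (Corollary \ref{cor:cubic}).
\item Section \ref{sec:proof} derives Theorem \ref{thm:main} from a comparison lemma and a simulation lemma, which are proved in Section \ref{sec:lemmas}. In both proofs the costs of successive rounds telescope, so the total depends only on the final state. This is why the number of iterations does not appear in the exponent.
\end{itemize}

\section{The exponent and tilted state evolution}\label{sec:scalar}

State evolution describes AMP through an effective Gaussian channel. If the residual in row block $r$ has variance $1/g_r$, then column block $c$ sees the signal-to-noise ratio
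\begin{equation}
\gamma_c(\mb g):=\frac1\Rb\sum_rW_{rc}\,g_r .
\end{equation}
Let $P_{\mb g}$ be the law of $(\bb,\mb Y)$, where $\mb Y_c=\gamma_c\bb_c+\sqrt{\gamma_c}\,\mb Z_c$ and $\mb Z$ is standard Gaussian. We need the large deviations of estimation in this channel.

For $\bt=(\theta_0,\theta_1,\ldots,\theta_\Cb)\ge\mb 0$ and $\mb x\in\reals^M$, define
\begin{equation}\label{eq:F}
F_\ell(\mb x):=\max_{\bp}\Big\{\omega_\ell\ip{\mb x}{\bp}-\sum_j\pi_j\log(M\pi_j)+\theta_c\,\omega_\ell^2(1-\norm{\bp}^2)+\theta_0\frac nL(1-\norm{\bp}_\infty)\Big\}.
\end{equation}
The maximum is over probability vectors. The objective is strictly concave, and we call its maximizer $\bp_\ell(\mb x)$. With $\mb Z\sim\mc N(\mb 0,\mb I_M)$, set
\begin{align}
\Lambda_\ell&:=\log\E\exp F_\ell(\sqrt{\gamma_c}\,\mb Z)-\tfrac12\gamma_c\omega_\ell^2,\qquad \Lambda(\mb g,\bt):=\frac1n\sum_\ell\Lambda_\ell,\\
I(\mb g,\mb e,\epsilon')&:=\sup_{\bt\ge\mb 0}\Big\{\theta_0\epsilon'+\sum_c\theta_ce_c-\Lambda(\mb g,\bt)\Big\}.\label{eq:I}
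\end{align}
Here $\mb e$ lies in $\mc D:=\prod_c[0,\bar e_c]$, where $\bar e_c:=(1-\frac1M)\sum_{\ell\in c}P_\ell$. Write $\tau_r^2(\mb e):=\sigma^2+(\mb W\mb e)_r$. The exponent is
\begin{equation}\label{eq:E}
E_n:=\inf_{\mb e\in\mc D}E_n(\mb e),\qquad
E_n(\mb e):=\max_{\mb g:\ \tau_r^{-2}(\mb e)\le g_r\le\sigma^{-2}}\Big\{I(\mb g,\mb e,\epsilon)-\frac1\Rb\sum_r\dd\big(g_r\tau_r^2(\mb e)\big)\Big\}.
\end{equation}

For a law $Q$ of $(\bb,\mb Y)$ with independent sections, let $\mse_c(Q):=\frac1n\E_Q\norm{\bb_c-\E_Q[\bb_c|\mb Y]}^2$. Let $\ser(Q)$ be the smallest expected section error rate of an estimator based on $\mb Y$.

\begin{lem}\label{lem:scalar}
\textbf{(a)} We have
\begin{equation}\label{eq:var}
\Lambda(\mb g,\bt)=\max_Q\Big\{\theta_0\,\ser(Q)+\sum_c\theta_c\,\mse_c(Q)-\frac1n\KL(Q\|P_{\mb g})\Big\}.
\end{equation}
The maximum is attained by the law $Q_{\mb g,\bt}$ under which $\mb Y_{(\ell)}$ has density proportional to $\exp\{F_\ell(\mb x)-\norm{\mb x}^2/(2\gamma_c)\}$, and $j_\ell$ has conditional law $\bp_\ell(\mb Y_{(\ell)})$. The function $\Lambda(\mb g,\cdot)$ is convex, with partial derivatives $\ser(Q_{\mb g,\bt})$ and $\mse_c(Q_{\mb g,\bt})$.

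\textbf{(b)} Suppose $\bt$ attains the supremum in \eqref{eq:I}. For each $\ell$, let $\hat{\mb m}_{(\ell)}\in\reals^M$ and a probability vector $\bv_\ell$ be functions of $\mb x=\mb Y_{(\ell)}$ that minimize, to within $\delta$, the convex function
\begin{equation}\label{eq:program}
(\mb m,\bv)\mapsto\log\frac1M\sum_j\exp\Big\{\omega_\ell x_j+\theta_c\norm{\omega_\ell\mb i_j-\mb m}^2+\theta_0\frac nL(1-\varpi_j)\Big\}.
\end{equation}
Then
\begin{equation}\label{eq:chernoff}
P_{\mb g}\Big(\norm{\bb_c-\hat{\mb m}_c}^2\ge ne_c\text{ for all }c,\ \ \sum_\ell(1-\varpi_{\ell,j_\ell})\ge L\epsilon'\Big)\le\exp\{-nI(\mb g,\mb e,\epsilon')+L\delta\}.
\end{equation}

\textbf{(c)} The objective in \eqref{eq:I} is zero at $\bt=\mb 0$, and is at most
\begin{equation}\label{eq:coercive}
\tfrac P2\norm{\mb g}_\infty-\theta_0\big(1-\tfrac1M-\epsilon'\big)-\sum_c\theta_c(\bar e_c-e_c).
\end{equation}
For $\mb e\in\mc D$ and $0\le\epsilon'\le\frac14+\frac\epsilon2$, the function $I$ is non-decreasing in $\mb g$ and $K$-Lipschitz in $(\mb g,\epsilon')$.
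\end{lem}
\begin{IEEEproof} In Appendix \ref{app:scalar}. \end{IEEEproof}

The estimator in part (b) minimizes an exponential moment of the loss. Such estimators, and their description as Bayes rules for a tilted law, are studied in \cite{Merhav}. Part (c) shows that $0\le E_n(\mb e)\le\snr/2$, and that
\begin{equation}\label{eq:Eplus}
E_n(\mb e)=\max_{0<g_r\le\sigma^{-2}}\Big\{I(\mb g,\mb e,\epsilon)-\frac1\Rb\sum_r\dd_+\big(g_r\tau_r^2(\mb e)\big)\Big\}.
\end{equation}

The converse releases $\mb Y$ to the decoder gradually. Realize $P_{\mb g}$ by the endpoints of the paths $\mb Y_c(s)=s\bb_c+\mb B_c(s)$, $0\le s\le\gamma_c(\mb g)$, where $\mb B$ is a standard Brownian motion. Reweight the law of $\bb$ and the paths by $dQ_{\mb g,\bt}/dP_{\mb g}$, and call the result $Q$. Define
\[
\mb m_c(s):=\E_Q[\bb_c\,|\,\mb Y_c(s'),\,s'\le s],\qquad \mu_c(s):=\tfrac1n\E_Q\norm{\bb_c-\mb m_c(s)}^2 .
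\]
The function $\mu_c$ is non-increasing, and its final value is $\mse_c(Q)$.

\begin{lem}\label{lem:drift}
Under $Q$ the sections are independent, $\bb$ is uniform, and $d\mb Y_c=(\bb_c+\mb D_c(s))\,ds+d\tilde{\mb B}_c$ for a Brownian motion $\tilde{\mb B}$ independent of $\bb$. Moreover:

\textbf{(a)} $\mb D_{(\ell)}(s)$ is a function of $(\bb_{(\ell)},\mb Y_{(\ell)}(s))$, and $\norm{\mb D_{(\ell)}(s)}\le4\omega_\ell$.

\textbf{(b)} $\E_Q[\mb D_c(s)\,|\,\mb Y_c(s'),\,s'\le s]=\mb 0$, and $\KL(Q_{\mb g,\bt}\|P_{\mb g})=\frac12\sum_c\int_0^{\gamma_c(\mb g)}\E_Q\norm{\mb D_c(s)}^2ds$.

\textbf{(c)} The number $\psi_c:=-\frac1n\E_Q\ip{\bb_c}{\mb D_c(s)}$ does not depend on $s$. It satisfies $\psi_c\le\mu_c(s)$ and $\psi_c^2\le\mu_c(s)\,\frac1n\E_Q\norm{\mb D_c(s)}^2$.
\end{lem}
\begin{IEEEproof} In Appendix \ref{app:scalar}. \end{IEEEproof}

For $\mb 0\le\mb t\le\mb g$, write $\bm\mu(\mb t):=(\mu_c(\gamma_c(\mb t)))_c$, and let $\bar\psi_r:=(\mb W\bm\psi)_r$. The tilted state evolution map, with slack $\eta\in[0,\sigma^2/2]$, and the cost of reaching $\mb t$ are
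\begin{align}
\Phi_\eta(\mb t)_r&:=\big[\sigma^2-\eta+(\mb W\bm\mu(\mb t))_r-\bar\psi_r\big]^{-1},\\
J(\mb t)&:=\frac1{2n}\sum_c\int_0^{\gamma_c(\mb t)}\E_Q\norm{\mb D_c(s)}^2ds-\frac1\Rb\sum_r\dd(1+\bar\psi_rt_r).\label{eq:J}
\end{align}
The map $\Phi_\eta$ is non-decreasing in $\mb t$ and in $\eta$. For $\bt=\mb 0$ and $\eta=0$ it is the usual state evolution.

\begin{lem}\label{lem:barrier}
Let $\mb e\in\mc D$, and let $\delta>0$ be smaller than a suitable constant. There exist $\mb g\in[\kappa,2\sigma^{-2}]^\Rb$, $\bt\ge\mb 0$ and $\mb t^\star\le\mb g$ such that the corresponding law $Q$ has the following properties.

\textbf{(a)} $\Phi_\delta(\mb t^\star)=\mb t^\star$ and $\ser(Q)\ge\epsilon+\delta$.

\textbf{(b)} $1+\bar\psi_rt_r\ge\kappa$ for all $r$ and all $\mb 0\le\mb t\le\mb g$.

\textbf{(c)} If $\mb 0\le\mb t\le\mb g$ and $\mb t\le\Phi_\delta(\mb t)$, then $J(\mb t)\le E_n(\mb e)+K\delta$.
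\end{lem}
\begin{IEEEproof} In Appendix \ref{app:barrier}. \end{IEEEproof}

\section{Performance of matrix--vector decoders}\label{sec:main}

\begin{thm}\label{thm:main}
Fix $\epsilon\in(0,\frac12)$ and a base matrix $\mb W$. Consider any sequence of SPARCs satisfying \eqref{eq:assume}, and let $E_n$ be given by \eqref{eq:E}.

\textbf{(a)} If $T=o(L/\log n)$ and $\log S=o(L)$, then every sequence of $(T,S)$-decoders has
\[
P_e\ge\exp\{-n(E_n+o(1))\}.
\]

\textbf{(b)} For every $\delta>0$ there are a constant $T_\delta$ and a $(T_\delta,\,T_\delta\log M)$-decoder, with running time polynomial in $nML$, such that for all large $n$
\[
P_e\le\exp\{-n(E_n-\delta)\}.
\]
\end{thm}
\begin{IEEEproof} See Section \ref{sec:proof}. \end{IEEEproof}

\textbf{Remarks}:
\begin{enumerate}
\item In \eqref{eq:E}, the vector $\mb e$ is the squared error at which decoding stalls, and $I$ is the cost of noise that causes the stall. State evolution suggests the choice $g_r=\tau_r^{-2}(\mb e)$. The formula says that any larger $g_r\le\sigma^{-2}$ may be used, at a price of $\dd(g_r\tau_r^2(\mb e))$ per row.

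\item For an uncoupled code with equal powers, $\Lambda=(R/\log M)\Lambda_1$ and $\omega_1^2=(P\log M)/R$. The exponent is then a single-letter function of $(M,R,\snr,\epsilon)$.

\item An outer code removes the list. Suppose it efficiently corrects $\epsilon L$ section errors. Decode each list entry, and among the resulting outer codewords keep the one with the smallest residual. This fails only if the list fails or if maximum-likelihood decoding of the concatenated code fails. Part (b) holds for each individual message if the decoder first permutes the columns in each section at random.

\item Part (a) applies to AMP, but we do not claim that AMP attains $E_n$. The decoder in part (b) is a tree search with $T_\delta=\exp\{O(\delta^{-2}\log\frac1\delta)\}$, and it is not meant to be practical. We also do not determine the best exponent with $S=1$, or that of algorithms which read $\mb A$ in other ways.
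\end{enumerate}

\subsection{Effect of a growing section size}

\begin{thm}\label{thm:large}
In the setting of Theorem \ref{thm:main}, let $\Rb=\Cb=1$ and $P_\ell=\int_{(\ell-1)/L}^{\ell/L}p(u)\,du$, where $p$ is bounded, positive and non-increasing on $[0,1]$. Put $\tau_x^2:=\sigma^2+\int_x^1p(u)\,du$. If $M\to\infty$ and the rate tends to $R$, then $E_n$ converges to
\begin{equation}\label{eq:Einf}
E_\infty=\min_{0\le x\le1-\epsilon}\ \max_{\tau_x^{-2}\le g\le\sigma^{-2}}\Big\{\frac12\int_x^1\Big(\sqrt{g\,p(u)}-\sqrt{2R}\Big)_+^2du-\dd(g\tau_x^2)\Big\}.
\end{equation}
\end{thm}
\begin{IEEEproof} In Appendix \ref{app:large}. \end{IEEEproof}

The limit does not depend on how $M$ scales with $L$. The bound of \cite{RV19} decays exponentially in $L/(\log M)^{2T-1}$, and so it weakens as $M$ grows. When $E_\infty>0$, the best matrix--vector list decoder has an error probability that decays exponentially in $L\log M$.

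\subsection{Error exponent near capacity}

\begin{cor}\label{cor:cubic}
In the setting of Theorem \ref{thm:large}, take $P_\ell\propto\exp(-2\mc C\ell/L)$, and let $\rho=R/\mc C=1-\Delta_R<1$.

\textbf{(a)} If $\rho\ge1/(2\exp(\mc C\epsilon)-1)$, then
\begin{equation}\label{eq:closed}
E_\infty=(1+\rho)\log\frac{1+\rho}2-\Big(\rho+\frac12\Big)\log\rho-\frac{1-\rho}2=\frac{\Delta_R^3}{24}+O(\Delta_R^4).
\end{equation}

\textbf{(b)} If $\rho\ge\frac14$, the maximum-likelihood decoder has $P_e\le\exp\{-n(\epsilon(\sqrt{\mc C}-\sqrt R)^2-o(1))\}$.
\end{cor}
\begin{IEEEproof} In Appendix \ref{app:large}. \end{IEEEproof}

Part (b) is a routine use of Gallager's bound, and its exponent is at least $\epsilon\,\mc C\Delta_R^2/4$. Matrix--vector decoders therefore achieve capacity with this code, but for fixed $\epsilon$ they retain a vanishing fraction of its exponent as $R\to\mc C$.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

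\subsection{Definitions and notation for the proof}

Let $\mb S_r$ be the diagonal matrix with entries $\sqrt{W_{rc}/\Rb}$ on block $c$. Row block $r$ of the output can be written as
\[
\mb y^r=\mb X^r\bb^r/\sqrt{n'}+\mb w^r,\qquad\bb^r:=\mb S_r\bb,
\]
where the $\mb X^r$ are independent $n'\times N$ standard Gaussian matrices. A decoder can draw for itself the blocks of $\mb X^r$ with $W_{rc}=0$.

A decoder is in \emph{normal form} if it works in rounds $k=0,1,\ldots$ as follows. In round $k\ge1$ it chooses a unit vector $\mb u_k$ that is supported in one column block and orthogonal to $\mb u_1,\ldots,\mb u_{k-1}$. Let $\bPi_k$ project onto the span of $\mb u_1,\ldots,\mb u_k$, with $\bPi_0=\mb 0$. Note that $\bPi_k$ commutes with each $\mb S_r$. Let $\bGa_k^r$ project onto the orthogonal complement of the row queries made in block $r$ before round $k$. For each $r$ in turn, the decoder receives:
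\begin{enumerate}
\item the \emph{column answer} $\mb f_k^r:=\bGa_k^r\mb X^r\mb u_k$, or $\mb f_0^r:=\mb y^r$ if $k=0$;
\item the \emph{forced answer} $\mb z_k^r:=(\mb I-\bPi_k)(\mb X^r)^*\mb v_k^r$, for the row query $\mb v_k^r:=\mb f_k^r/\norm{\mb f_k^r}$;
\item optionally, a \emph{free answer} $(\mb I-\bPi_k)(\mb X^r)^*\mb v$, for a unit vector $\mb v$ of its choice that is orthogonal to all earlier row queries in block $r$.
\end{enumerate}
The components removed by the projections can be computed from earlier answers. Splitting queries into blocks, orthogonalizing them, and adding arbitrary queries where needed, we can put any $(T,S)$-decoder in normal form with last round at most $\Cb T$. Conversely, one round needs at most $2\Rb+1$ products.

The progress of the decoder is measured by $e_{k,c}:=\frac1n\norm{(\mb I-\bPi_k)\bb_c}^2$. For a given row block we often drop the index $r$, and write
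\[
\mb b_k:=(\mb I-\bPi_k)\bb^r,\qquad \lambda_k:=\frac1{\sigma^2+\norm{\mb b_k}^2/n'}=\tau_r^{-2}(\mb e_k),\qquad \bSi_k:=\mb I-\bPi_k-\frac{\lambda_k}{n'}\mb b_k\mb b_k^* .
\]
Set $\lambda_{-1}:=0$, $\varphi_0:=1/\lambda_0$ and $\varsigma_0:=1$. For $k\ge1$, set $\varphi_k:=\lambda_{k-1}/\lambda_k$, and let $\varsigma_k\in\{\pm1\}$ be the sign of $-\ip{\mb u_k}{\bb}$, with $+1$ at zero. Finally, let
\begin{equation}\label{eq:xa}
x_k:=\frac{\norm{\mb f_k}^2}{n'\varphi_k},\qquad a_k:=\varsigma_k\sqrt{x_k(\lambda_k-\lambda_{k-1})}.
\end{equation}

The next lemma is the Gaussian conditioning argument of \cite{Bolt,BM11}, in the form used for SPARCs in \cite{JB14,BC12}.

\begin{lem}[Conditional distribution]\label{lem:cond}
Given $\bb$, the private randomness and all earlier answers, we have $\mb f_k\sim\mc N(\mb 0,\varphi_k\bGa_k)$ and $\mb z_k\sim\mc N(a_k\mb b_k,\bSi_k)$, and a free answer is $\mc N(\mb 0,\bSi_k)$. Furthermore, for real $a$ and $\alpha$,
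\begin{equation}\label{eq:LR}
\log\frac{d\mc N(a\mb b_k,\bSi_k)}{d\mc N(\alpha\mb b_k,\mb I-\bPi_k)}(\mb z)=\frac{n'}2\Big[\lambda_k\Delta^2-\frac{(\xi+\Delta)^2}{\sigma^2}\Big]-\frac12\log(\sigma^2\lambda_k),
\end{equation}
where $\Delta:=(\alpha-a)/\lambda_k$ and $\xi:=\ip{\mb b_k}{\mb z-\alpha\mb b_k}/n'$.
\end{lem}
\begin{IEEEproof}
Given $\bb$, each answer is an adaptively chosen linear measurement of one of the independent Gaussian pairs $(\mb X^r,\mb w^r)$. We may therefore condition as if the queries were fixed. At any moment, let $\bPi,\bGa,\mb b,\lambda,\bSi$ denote the current values, and put
\[
\mb h:=\mb y^r-\mb X\bPi\bb^r/\sqrt{n'}=\mb X\mb b/\sqrt{n'}+\mb w^r .
\]
The observations in block $r$ are equivalent to $\mb X\bPi$, $(\mb I-\bGa)\mb X$, $(\mb I-\bGa)\mb w^r$ and $\bGa\mb h$. The first three are independent of the pair $(\bGa\mb X(\mb I-\bPi),\bGa\mb w^r)$. Conditioning this pair on $\bGa\mb h$, row by row, gives
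\begin{equation}\label{eq:unexplored}
\bGa\mb X(\mb I-\bPi)\overset{d}{=}\lambda\,\bGa\mb h\,\mb b^*/\sqrt{n'}+\bGa\tilde{\mb X}\bSi^{1/2},
\end{equation}
with $\tilde{\mb X}$ an independent standard Gaussian matrix.

After each forced answer, $\mb h$ lies in the span of the row queries, so $\bGa\mb h=\mb 0$. This gives the law of a free answer. For $k\ge1$, put $q=\ip{\mb u_k}{\bb^r}/\sqrt{n'}$, so that $q^2=1/\lambda_{k-1}-1/\lambda_k$. Then $\mb u_k^*\bSi_{k-1}\mb u_k=1-\lambda_{k-1}q^2=\varphi_k$, which gives the law of $\mb f_k$. After this column answer, $\bGa\mb h=-q\mb f_k$. By \eqref{eq:unexplored}, $\mb z_k$ has covariance $\bSi_k$ and mean $-\lambda_kq\norm{\mb f_k}\mb b_k/\sqrt{n'}=a_k\mb b_k$. For $k=0$, use $\mb h=\mb y^r\sim\mc N(\mb 0,\varphi_0\mb I)$.

The two laws in \eqref{eq:LR} differ only in the direction of $\mb b_k$, where they are $\mc N(a\norm{\mb b_k},\sigma^2\lambda_k)$ and $\mc N(\alpha\norm{\mb b_k},1)$. Expanding the two squares gives \eqref{eq:LR}. If $\mb b_k=\mb 0$, both sides vanish.
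\end{IEEEproof}

We next describe how a decoder imitates the channel $P_{\mb g}$ after round $k$. A \emph{guess} is a tuple $(\bm\alpha^1,\ldots,\bm\alpha^\Rb,\bar{\mb q})$. Here $\bm\alpha^r$ belongs to a net of the sphere of radius $\sqrt{g_r}$ in $\reals^{k+1}$, and $\bar{\mb q}$ belongs to a net of the ball of radius $\sqrt P$ in $\reals^k$. All nets have mesh $\delta/\sqrt{k+1}$. For each guess, the decoder draws fresh standard Gaussian vectors $\mb G_j^r$ and forms
\begin{equation}\label{eq:field}
\hat{\mb z}_j^r:=\mb z_j^r+\alpha_j^r\sqrt n\,\mb S_r\sum_{i\le j}\bar q_i\mb u_i+\bPi_j\mb G_j^r,\qquad
\mb Y:=\sum_r\mb S_r\sum_{j=0}^k\alpha_j^r\hat{\mb z}_j^r .
\end{equation}

\begin{lem}[Comparison]\label{lem:compare}
Fix $k$ and $\delta\in(0,1)$, and let $n$ be large. Consider a decoder in normal form that makes no free queries. Let $\mb e\in\mc D$, and let $\tau_r^{-2}(\mb e)\le g_r\le\sigma^{-2}$ for all $r$. For every measurable set $\mc A$,
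\[
\PP\big(\norm{\mb e_k-\mb e}_\infty\le2\delta,\ (\bb,\mb Y)\in\mc A\text{ for every guess}\big)\le\exp\Big\{\frac n\Rb\sum_r\dd(g_r\tau_r^2(\mb e))+Kn\delta\Big\}P_{\mb g}(\mc A)+\exp(-n\,\snr).
\]
\end{lem}

\begin{lem}[Simulation]\label{lem:sim}
Consider a decoder in normal form with last round $T=o(L/\log n)$ and list size $\exp(o(L))$. Let $\PP$ be the joint law of $\bb$, the private randomness and the answers. For every $\mb e\in\mc D$ and every small fixed $\delta>0$, there is another law $\tilde\PP$ of these variables such that
\[
\tilde\PP(\text{the decoder errs})=1-o(1),\qquad\KL(\tilde\PP\|\PP)\le n\big(E_n(\mb e)+K\delta+o(1)\big).
\]
The $o(1)$ terms are uniform in $\mb e$.
\end{lem}

\subsection{Comments on Lemmas \ref{lem:compare} and \ref{lem:sim}}

Lemma \ref{lem:compare} extends the method of nearby measures of \cite{JB14,CB13}, which replaces the covariance $\bSi_k$ by the identity at a bounded cost per round. Here the means are changed as well, at an exponential cost. Balancing that cost against the large deviations of the $x_j$ produces the term $\dd(g_r\tau_r^2)$.

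Lemma \ref{lem:sim} is a change of measure of the kind used for the sphere-packing bound \cite{CK}. The new measure is built while the decoder runs, and its drift is the F\"ollmer drift \cite{Lehec} of $Q$. By Lemma \ref{lem:drift}(b), this drift is nearly orthogonal to every query the decoder can make. Its cost is therefore the same function of the final state for every decoder.

\subsection{Proof of Theorem \ref{thm:main}}

\textbf{(a)} Put the decoder in normal form, and let $\mc F$ be its error event. By data processing,
\[
\tilde\PP(\mc F)\log\frac1{\PP(\mc F)}\le\KL(\tilde\PP\|\PP)+\log2 .
\]
Lemma \ref{lem:sim} then gives $-\frac1n\log P_e\le E_n(\mb e)+K\delta+o(1)$. Take the infimum over $\mb e$, and let $\delta\to0$.

\textbf{(b)} Let $\delta$ be small and $\epsilon'=\epsilon-\delta$. Call $\mb e$ a \emph{grid vector} if each $e_c$ is either zero or a positive multiple of $\delta$ not exceeding $\bar e_c-\delta$. For each grid vector, fix a maximizer $\mb g$ in \eqref{eq:E} and a maximizer $\bt$ in the definition of $I(\mb g,\mb e,\epsilon')$. Since $\Lambda$ is non-decreasing in $\bt$, we may take $\theta_c=0$ when $e_c=0$. By \eqref{eq:coercive}, the maximizer then exists and has entries at most $K/\delta$. These finitely many numbers are design parameters of the decoder.

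The decoder explores a tree, each branch of which is a decoder in normal form without free queries. At the root, $\mb u_1,\ldots,\mb u_\Cb$ are the normalized blocks of $\E\bb$. Hence $e_{k,c}\le\bar e_c$ for all $k\ge\Cb$. At a node that has completed round $k\le\Cb+P/\delta$, the decoder does the following for each grid vector and each guess.
\begin{enumerate}
\item It forms $\mb Y$ by \eqref{eq:field}, and computes $\hat{\mb m}$ and the $\bv_\ell$ as in Lemma \ref{lem:scalar}(b).
\item It adds $\lceil n\,\snr/(L\delta^2)\rceil$ independent message vectors to the list. In each, the positions are drawn independently from the laws $\bv_\ell$.
\item For each $c$, it creates a child whose query $\mb u_{k+1}$ is obtained from $\hat{\mb m}_c$ by Gram--Schmidt. If $\hat{\mb m}_c$ is already in the span of the queries, any admissible query is used.
\end{enumerate}
The tree has $\exp\{O(\delta^{-2}\log\frac1\delta)\}$ nodes. Each needs a bounded number of products and convex programs \eqref{eq:program} per section. Since $n/L\le K\log M$, the claims on products, list size and running time follow.

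To a node we attach the grid vector with entries $e_c=\delta(\lfloor e_{k,c}/\delta\rfloor-1)_+$. It satisfies $\norm{\mb e_k-\mb e}_\infty\le2\delta$. Call the node \emph{stuck} if, for this grid vector, the event in \eqref{eq:chernoff} occurs for every guess. Lemmas \ref{lem:compare} and \ref{lem:scalar}(b),(c), with a union bound over nodes and grid vectors, give
\[
\PP(\text{some node is stuck})\le\exp\{-n(E_n-K\delta)\}
\]
for large $n$. Here we used $E_n\le\snr/2$ and $L\le Kn$.

At a node that is not stuck, some guess satisfies one of two alternatives. Either $\sum_\ell(1-\varpi_{\ell,j_\ell})<L\epsilon'$, or $\norm{\bb_c-\hat{\mb m}_c}^2<ne_c$ for some $c$. In the second case $e_c>0$, and the corresponding child has $e_{k+1,c}<e_c\le e_{k,c}-\delta$. As $\sum_ce_{k,c}\le P$, this can occur at most $P/\delta$ times along a branch.

So if no node is stuck, the first alternative occurs somewhere in the tree. By Hoeffding's inequality, each message vector drawn there has section error rate above $\epsilon$ with probability at most $\exp(-2\delta^2L)$. All of them do so with probability at most $\exp(-2n\,\snr)$. Rescaling $\delta$ completes the proof. \qed

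\section{Proofs of Lemmas \ref{lem:compare} and \ref{lem:sim}}\label{sec:lemmas}

\subsection{Proof of Lemma \ref{lem:compare}}

\textbf{Step 1: Choosing the weights.} Fix a row block and write $g=g_r$. We show that almost surely there is $\bm\alpha\in\reals^{k+1}$ with $\norm{\bm\alpha}^2=g$ and
\begin{equation}\label{eq:weights}
\frac12\sum_{j=0}^k\frac{(\alpha_j-a_j)^2}{\lambda_j}\le\dd(g/\lambda_k)+\sum_{j=0}^k\dd(x_j).
\end{equation}
For $\psi<1/\lambda_k$, let $\alpha_j=a_j/(1-\psi\lambda_j)$. The norm of $\bm\alpha$ tends to $0$ as $\psi\to-\infty$. It tends to $\infty$ as $\psi\uparrow1/\lambda_k$, because the first $j$ with $\lambda_j=\lambda_k$ has $a_j\ne0$. Choose $\psi$ so that $\norm{\bm\alpha}^2=g$, and put $\nu_j=(1-\psi\lambda_{j-1})/(1-\psi\lambda_j)>0$. Since $\alpha_j-a_j=\psi\lambda_j\alpha_j$, \eqref{eq:xa} gives
\[
\sum_j\frac{(\alpha_j-a_j)^2}{\lambda_j}=\psi g-\sum_j\frac{\psi a_j^2}{1-\psi\lambda_j}=\psi g+\sum_jx_j(1-\nu_j).
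\]
For all $x,\nu>0$ we have $x(1-\nu)+\log\nu\le2\dd(x)$, since this is the inequality $\log(x\nu)\le x\nu-1$. Apply it to each pair $(x_j,\nu_j)$. The product of the $\nu_j$ is $1/(1-\psi\lambda_k)$, so the last display is at most
\[
\psi g+\log(1-\psi\lambda_k)+2\sum_j\dd(x_j).
\]
A second application, with $x=g/\lambda_k$ and $\nu=1-\psi\lambda_k$, proves \eqref{eq:weights}.

\textbf{Step 2: Changing the measure.} By chi-square tail bounds there is a constant $K_1$ such that, outside an event of probability $\exp(-n\,\snr)$, all $x_j^r$ lie in $[1/K_1,K_1]$ and $\norm{\bPi_j\mb G_j^r}\le K_1\sqrt n$ for every guess. Let $q_i=\ip{\mb u_i}{\bb}/\sqrt n$, so that $\norm{\mb q}\le\sqrt P$.

Fix a guess. Let $\mc H$ be the event on which the bounds just stated hold, $\norm{\mb e_k-\mb e}_\infty\le2\delta$, and the guess is within one mesh width of $\mb q$ and of the weights from Step 1. Some guess always has this last property, and the number of guesses is bounded in $n$. It therefore suffices to bound $\PP(\mc H,\,(\bb,\mb Y)\in\mc A)$.

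Regard $\hat{\mb z}_j^r$ as generated in round $j$, with $\mb z_j^r=(\mb I-\bPi_j)\hat{\mb z}_j^r$. Define $\PP'$ by giving each $\hat{\mb z}_j^r$ the conditional law $\mc N(\alpha_j^r\bb^r,\mb I)$ and leaving the conditional laws of the column answers unchanged. Under $\PP'$, the vector $\bb$, the vectors $\hat{\mb z}_j^r-\alpha_j^r\bb^r$ and the numbers $x_j^r$ are mutually independent. Moreover $n'x_j^r\sim\chi^2_{n'-j}$ and $(\bb,\mb Y)\sim P_{\mb g}$.

The likelihood ratio of $\hat{\mb z}_j^r$ has two factors. On the range of $\bPi_j$, the two laws are standard Gaussians whose means differ by $\bm\zeta=\alpha_j^r\sqrt n\,\mb S_r\sum_{i\le j}(\bar q_i-q_i)\mb u_i$. The log ratio there is $\frac12\norm{\bm\zeta}^2+\ip{\bm\zeta}{\bPi_j\mb G_j^r}$. On $\mc H$, these terms add up to at most $Kn\delta$. On the orthogonal complement, \eqref{eq:LR} bounds the log ratio by $n'(\alpha_j^r-a_j^r)^2/(2\lambda_j^r)+K$. Using \eqref{eq:weights}, we obtain on $\mc H$
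\[
\log\frac{d\PP}{d\PP'}\le n'\sum_r\Big[\dd(g_r\tau_r^2(\mb e))+\sum_j\dd(x_j^r)\Big]+Kn\delta
\]
for large $n$.

By Stirling's formula, the density of $x_j^r$ on $[1/K_1,K_1]$ is $O(\sqrt n)\exp(-n'\dd(x))$. Integrating over the $x_j^r$ under $\PP'$ thus contributes only a polynomial factor. By independence, what remains is $P_{\mb g}(\mc A)$ times the exponential factor in the lemma. \qed

\subsection{Proof of Lemma \ref{lem:sim}}

\textbf{Step 1: Construction of $\tilde\PP$.} Take $\mb g$, $Q$ and $\mb t^\star$ from Lemma \ref{lem:barrier}, and draw $\bb$ and the paths $\mb Y_c(\cdot)$ from $Q$. Start with the clock vector $\mb t_0=\mb 0$. In round $k$, once $\mb u_k$ is chosen, test whether
\begin{equation}\label{eq:test}
(\mb W\mb e_k)_r\ge(\mb W\bm\mu(\mb t_k))_r-\delta\quad\text{for all }r.
\end{equation}
The test always succeeds for $k=0$. If it fails, the clocks stop, and all remaining answers are generated from the true conditional laws of Lemma \ref{lem:cond}.

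If it succeeds, let $t_{k+1,r}$ be $1/(\tau_r^2(\mb e_k)-\bar\psi_r)$ rounded down to a multiple of $n^{-3}$. This is non-decreasing in $k$, because $\mb e_k$ is non-increasing. Put
\[
\alpha_k^r=\varsigma_k\sqrt{t_{k+1,r}-t_{k,r}},\qquad\tilde\varphi_0^r=1/t_{1,r},\qquad\tilde\varphi_k^r=t_{k,r}/t_{k+1,r}\quad(k\ge1).
\]
For each $r$ in turn, the answers are produced as follows.
\begin{enumerate}
\item The column answer is drawn from $\mc N(\mb 0,\tilde\varphi_k^r\bGa_k^r)$.
\item In each block $c$, we read the increment of $\mb Y_c$ over the next unread interval, of length $(\alpha_k^r)^2W_{rc}/\Rb$, and divide it by $\alpha_k^r\sqrt{W_{rc}/\Rb}$. If the length is zero we use fresh standard Gaussian noise. The forced answer is $\mb I-\bPi_k$ applied to the resulting vector.
\item The free answer is drawn from $\mc N(\mb 0,\mb I-\bPi_k)$.
\end{enumerate}
Before round $k$, block $c$ has been read up to time $\gamma_c(\mb t_k)$. By \eqref{eq:test}, $\mb t_{k+1}\le\Phi_\delta(\mb t_k)$. Monotonicity of $\Phi_\delta$ and induction then give
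\begin{equation}\label{eq:clock}
\mb t_k\le\mb t^\star\le\mb g\quad\text{and}\quad\mb t_k\le\Phi_\delta(\mb t_k)
\end{equation}
for every clock vector that is reached. In particular, the paths are never exhausted.

\textbf{Step 2: The decoder errs.} A \emph{script} is a non-decreasing sequence $\mb t_1,\ldots,\mb t_{T+1}\le\mb t^\star$ of vectors with positive entries in $n^{-3}\mathbb Z$, together with signs $\varsigma_0,\ldots,\varsigma_T$. There are $\exp(O((T+1)\log n))=\exp(o(L))$ scripts.

For a fixed script, run the decoder using rules 1)--3) with these clocks and signs, omitting the test. In this run, $\bPi_k$ depends only on the parts of the paths read before round $k$ and on auxiliary randomness independent of $(\bb,\mb Y)$. The actual run agrees with some scripted run up to and including the first failed test.

We use the following consequence of Hoeffding's inequality, a $\frac12$-net, and the bound $\omega_\ell^2\le K_0n/L$. Suppose $\mb V$ has independent centered sections with $\norm{\mb V_{(\ell)}}\le4\omega_\ell$, and $\bPi$ is a fixed projection of rank at most $T+1$. Then
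\begin{equation}\label{eq:proj}
\Pr\big(\norm{\bPi\mb V}^2>\zeta n\big)\le5^{T+1}\exp(-\kappa\zeta L),\qquad\zeta>0.
\end{equation}

Fix a script, $k$ and $c$. Write $\mb m=\mb m_c(\gamma_c(\mb t_k))$, and let $\bPi$ project onto the span of $\mb u_1,\ldots,\mb u_k,\mb m$. Then
\[
ne_{k,c}\ge\norm{(\mb I-\bPi)\bb_c}^2=\norm{\bb_c-\mb m}^2-\norm{\bPi(\bb_c-\mb m)}^2 .
\]
The first term is at least $n(\mu_c(\gamma_c(\mb t_k))-\zeta)$, except with probability $\exp(-\kappa\zeta^2L)$. To the second we apply \eqref{eq:proj}, conditionally on the auxiliary randomness and the parts of the paths already read. Take $\zeta=\kappa\delta$ and a union bound over scripts, $k$ and $c$. With probability $1-o(1)$, no test in the actual run fails.

Now condition on the entire paths and the auxiliary randomness. The list of each scripted run is then fixed. For each entry, the section errors are independent, with probabilities at least $1-\norm{\bp_\ell}_\infty$, where $\bp_\ell$ is evaluated at the endpoint of the path. The average of these numbers concentrates around $\ser(Q)\ge\epsilon+\delta$. By Hoeffding's inequality and a union bound over scripts and entries, the decoder errs with probability $1-o(1)$.

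\textbf{Step 3: The drift is almost orthogonal to the queries.} Fix $c$ and $s$, and define
\[
\Upsilon_c(s):=\max\Big|\frac1n\ip{(\mb I-\bPi_k)\bb_c}{\mb D_c(s)}+\psi_c\Big| .
\]
The maximum is over the scripts that read time $s$ of block $c$ (and is zero if there are none), with $k$ the round in which they do so. We have $\Upsilon_c(s)\le8P$ and
\[
\Upsilon_c(s)\le\Big|\frac1n\ip{\bb_c}{\mb D_c(s)}+\psi_c\Big|+\sqrt{P/n}\,\max\norm{\bPi_k\mb D_c(s)} .
\]
The first term has second moment at most $K/L$. For the second, condition on $\mb Y_c$ up to time $s$, on the other blocks, and on the auxiliary randomness. Each $\bPi_k$ is then fixed, and by Lemma \ref{lem:drift}(a),(b) the bound \eqref{eq:proj} applies to $\mb D_c(s)$. A union bound over scripts yields
\begin{equation}\label{eq:Ups}
\sup_{c,s}\E\,\Upsilon_c(s)^2=o(1).
\end{equation}

\textbf{Step 4: The relative entropy.} We use the chain rule, with all expectations taken in the construction of Step 1. The message, the private randomness, and any answers after a failed test contribute nothing. Sums over $k$ below run over the rounds in which the clocks are running, and $\mb t_{\rm end}$ is the last clock vector. By convexity, conditioning also on the parts of the paths already read can only increase each term.

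Fix $r$ and drop it from the notation. By the definition of the clocks and Lemma \ref{lem:barrier}(b),
\begin{equation}\label{eq:round}
\lambda_k=\frac{t_{k+1}}{1+\bar\psi t_{k+1}}+O(n^{-3}),\qquad
x_k^\circ:=\frac{\tilde\varphi_k}{\varphi_k}=\frac{1+\bar\psi t_k}{1+\bar\psi t_{k+1}}+O(n^{-3}).
\end{equation}
The column answer contributes at most $n'\dd(x_k^\circ)$. By \eqref{eq:LR} with $a=\alpha=0$, a free answer contributes at most $\snr/2$.

For the forced answer, we pass through the law $\mc N(\alpha_k\mb b_k,\mb I-\bPi_k)$, which it would have if the drift were zero. Let $\mc I_c$ be the interval read in block $c$. Girsanov's theorem, data processing and \eqref{eq:LR} bound the contribution by the expectation of
\begin{equation}\label{eq:forced}
\frac12\sum_c\int_{\mc I_c}\norm{\mb D_c(s)}^2ds+\frac{n'}2\Big[\frac{(\xi_k+\Delta_k)^2}{\sigma^2}-\lambda_k\Delta_k^2\Big],
\end{equation}
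where $\Delta_k=(\alpha_k-a_k)/\lambda_k$ and $\xi_k=\ip{\mb b_k}{\mb z_k-\alpha_k\mb b_k}/n'$. We claim that
\begin{equation}\label{eq:claims}
\E\sum_k(\Delta_k-\bar\psi\alpha_k)^2=o(1),\qquad\E\sum_k(\xi_k+\bar\psi\alpha_k)^2=o(1).
\end{equation}

For the first claim, write $x_k=x_k^\circ\chi_k$. Given the past, $n'\chi_k$ is chi-square with between $n'-2T$ and $n'$ degrees of freedom. The conditional mean of $(\sqrt{\chi_k}-1)^2$ is therefore $o(1)$, uniformly in $k$. By \eqref{eq:xa} and \eqref{eq:round},
\[
a_k=\sqrt{\chi_k}\,\Big(\frac{\alpha_k}{1+\bar\psi t_{k+1}}+O(n^{-3/2})\Big).
\]
With $\chi_k=1$ and no rounding, this would give $\Delta_k=\bar\psi\alpha_k$ exactly. The claim follows because $\sum_k\alpha_k^2\le2\sigma^{-2}$ and $T\le n$.

For the second claim, Lemma \ref{lem:drift} and $|\mc I_c|=\alpha_k^2W_{rc}/\Rb$ give
\[
\xi_k+\bar\psi\alpha_k=\frac{\Rb}{\alpha_k}\sum_c\int_{\mc I_c}\Big(\frac1n\ip{(\mb I-\bPi_k)\bb_c}{\mb D_c(s)}+\psi_c\Big)ds+N_k .
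\]
Here $N_k$ is conditionally centered Gaussian with variance at most $K/n$, and the first term is absent if $\alpha_k=0$. By the Cauchy--Schwarz inequality, the square of the first term is at most $K\sum_c\int_{\mc I_c}\Upsilon_c(s)^2ds$. Intervals from different rounds do not overlap, so the claim follows from \eqref{eq:Ups} and $T=o(n)$.

By \eqref{eq:claims}, we may replace the bracket in \eqref{eq:forced} by $-\lambda_k\bar\psi^2\alpha_k^2$, with total error $o(1)$. Combined with the column answer, this gives a telescoping sum, since \eqref{eq:round} implies
\[
\dd(x_k^\circ)-\tfrac12\lambda_k\bar\psi^2(t_{k+1}-t_k)=\dd(1+\bar\psi t_k)-\dd(1+\bar\psi t_{k+1})+O(n^{-3}).
\]
Summing over $k$ and $r$,
\[
\frac1n\KL(\tilde\PP\|\PP)\le\E\Big[\frac1{2n}\sum_c\int_0^{\gamma_c(\mb t_{\rm end})}\norm{\mb D_c(s)}^2ds-\frac1\Rb\sum_r\dd(1+\bar\psi_rt_{{\rm end},r})\Big]+o(1).
\]
The variance of $\frac1n\norm{\mb D_c(s)}^2$ is at most $K/L$ for each $s$. Replacing this quantity by its mean, we see that the right side equals $\E J(\mb t_{\rm end})+o(1)$. By \eqref{eq:clock} and Lemma \ref{lem:barrier}(c), it is at most $E_n(\mb e)+K\delta+o(1)$. None of the error bounds depends on $\mb e$ or $\bt$. \qed

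\appendices
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Proofs of Lemmas \ref{lem:scalar} and \ref{lem:drift}}\label{app:scalar}

We work with one section and drop its indices, except on $\theta_c$ and on the true position $j_\ell$. Let $\phi$ be the $\mc N(\mb 0,\gamma\mb I)$ density. Under $P_{\mb g}$, the pair $(j_\ell,\mb Y)$ has density $M^{-1}\exp(\omega x_j-\gamma\omega^2/2)\phi(\mb x)$.

\emph{Lemma \ref{lem:scalar}(a).} Let $Q$ have output density $q$ and posterior $\bp(\mb x)$. The section's squared error and error probability are $\omega^2\E_q(1-\norm{\bp}^2)$ and $\E_q(1-\norm{\bp}_\infty)$. Its relative entropy is
\[
\KL(q\|\phi)+\tfrac12\gamma\omega^2+\E_q\Big[\sum_j\pi_j\log(M\pi_j)-\omega\ip{\mb x}{\bp}\Big].
\]
Its contribution to $n$ times the objective in \eqref{eq:var} is thus at most $\E_qF-\KL(q\|\phi)-\gamma\omega^2/2\le\Lambda_\ell$. Equality holds for $Q_{\mb g,\bt}$. Convexity follows from \eqref{eq:var}. As the maximizer in \eqref{eq:F} is unique, $F$ is continuously differentiable in $(\mb x,\bt)$, with $\nabla_{\mb x}F=\omega\bp$. Differentiating under the expectation gives the stated derivatives.

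\emph{Lemma \ref{lem:scalar}(b).} The entropy term forces the maximizer $\bp$ to have positive entries. Its optimality condition is
\begin{equation}\label{eq:KKT}
\log\pi_j+2\theta_c\omega^2\pi_j+\theta_0\frac nL\varpi_j=\omega x_j+b,\qquad j\in[M],
\end{equation}
for a real $b$ and a probability vector $\bv$ supported on the largest entries of $\bp$. It follows that
\[
\omega x_j-\log(M\pi_j)+\theta_c\norm{\omega\mb i_j-\omega\bp}^2+\theta_0\frac nL(1-\varpi_j)
\]
does not depend on $j$. Its average under $\bp$ is $F(\mb x)$. Hence \eqref{eq:program} equals $F(\mb x)$ at $(\omega\bp,\bv)$, and is at most $F(\mb x)+\delta$ at any $\delta$-minimizer. For such a minimizer,
\[
\E_{P_{\mb g}}\exp\Big\{\theta_c\norm{\bb-\hat{\mb m}}^2+\theta_0\frac nL(1-\varpi_{j_\ell})\Big\}\le\exp(\Lambda_\ell+\delta).
\]
Multiply over sections and apply Markov's inequality.

\emph{Lemma \ref{lem:scalar}(c).} For \eqref{eq:coercive}, use \eqref{eq:var} with $\mb Y\sim\phi$ independent of a uniform message. In the stated range, \eqref{eq:coercive} allows the restriction $\theta_0\le K\norm{\mb g}_\infty$. This gives the Lipschitz bound in $\epsilon'$ for $\norm{\mb g}_\infty\le2\sigma^{-2}$, which is the range of $\mb g$ understood throughout the paper.

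Reducing $\gamma$ amounts to passing $\mb Y$ through a further channel. This cannot decrease either Bayes risk and cannot increase the relative entropy. By \eqref{eq:var}, $\Lambda_\ell$ is therefore non-increasing in $\gamma$. On the other hand, $\Lambda_\ell+\gamma\omega^2/2$ is non-decreasing in $\gamma$, because $\exp F$ is convex. So $I$ is non-decreasing and $\frac P2$-Lipschitz in $\mb g$ for the maximum norm.

\emph{Lemma \ref{lem:drift}.} We first show that each $\log\pi_j$ is $2\omega$-Lipschitz. Let primes refer to a second point $\mb x'$, and let $\mc S$ be the set of maximizers of $h_j:=\log\pi_j'-\log\pi_j$. If $\bv$ gives positive mass to $\mc S$, then all largest entries of $\bp'$ lie in $\mc S$, so $\bv'$ is supported on $\mc S$. In either case some $i\in\mc S$ has $\varpi_i'\ge\varpi_i$. Since also $h_i\ge0$, \eqref{eq:KKT} gives $h_i\le\omega(x_i'-x_i)+b'-b$. Symmetrically, some minimizer $j$ has $0\ge h_j\ge\omega(x_j'-x_j)+b'-b$. Therefore
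\[
\norm{\mb h}_\infty\le h_i-h_j\le2\omega\norm{\mb x'-\mb x}_\infty .
\]

Independence of the sections is immediate, and $\bb$ is uniform by symmetry. Up to a constant, the logarithm of the reweighting factor is $U_j(\mb x)=F(\mb x)+\log\pi_j(\mb x)-\omega x_j$. Almost everywhere,
\[
\nabla U_j=\omega\bp-\omega\mb i_j+\nabla\log\pi_j,\qquad\norm{\nabla U_j}\le4\omega .
\]
Given $\bb$, the law $Q$ is a Doob transform of Brownian motion with drift $\bb$. Its additional drift is
\[
\mb D(s)=\nabla_{\mb x}\log\E\exp U_{j_\ell}\big(\mb x+(\gamma-s)\bb+\sqrt{\gamma-s}\,\mb Z\big)\Big|_{\mb x=\mb Y(s)}
=\E_Q\big[\nabla U_{j_\ell}(\mb Y(\gamma))\,\big|\,\bb,\ \mb Y(s'),\,s'\le s\big].
\]
This proves (a), and Girsanov's theorem gives the entropy formula in (b).

Given the whole path, $j_\ell$ has law $\bp(\mb Y(\gamma))$. Since $\sum_j\pi_j\nabla U_j=\mb 0$, the first statement of (b) follows. The expression for $\mb D(s)$ also shows that $\E_Q\ip{\bb}{\mb D(s)}$ does not depend on $s$, and equals
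\[
\E_Q\sum_j\pi_j\,\omega\,\partial_jU_j=-\omega^2\E_Q(1-\norm{\bp}^2)+\omega\,\E_Q\sum_j\partial_j\pi_j .
\]
The last term is non-negative because $F$ is convex. Summing over the block gives $\psi_c\le\mse_c(Q)\le\mu_c(s)$. Finally, (b) implies $n\psi_c=-\E_Q\ip{\bb_c-\mb m_c(s)}{\mb D_c(s)}$, and the Cauchy--Schwarz inequality completes (c). \qed

\section{Proof of Lemma \ref{lem:barrier}}\label{app:barrier}

\emph{A continuous family of tilts.} Let $\varrho=\delta^2/(2\,\snr)$. For $\mb g\in(0,2\sigma^{-2}]^\Rb$, let $\bt(\mb g)$ be the unique maximizer over $\bt\ge\mb 0$ of
\[
\theta_0(\epsilon+2\delta)+\sum_c\theta_ce_c-\Lambda(\mb g,\bt)-\tfrac12\varrho\norm{\bt}^2 .
\]
By \eqref{eq:coercive}, $\varrho\norm{\bt(\mb g)}^2\le2\,\snr$, so $\varrho\norm{\bt(\mb g)}\le\delta$. Being unique and bounded, $\bt(\mb g)$ is continuous in $\mb g$. Let $Q=Q_{\mb g,\bt(\mb g)}$. The optimality conditions are $\ser(Q)\ge\epsilon+2\delta-\varrho\theta_0$ and $\mse_c(Q)\ge e_c-\varrho\theta_c$, with equality whenever the multiplier is positive. Together with \eqref{eq:var}, they give
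\begin{equation}\label{eq:family}
\ser(Q)\ge\epsilon+\delta,\qquad\mse_c(Q)\ge e_c-\delta,\qquad\tfrac1n\KL(Q\|P_{\mb g})\le I(\mb g,\mb e,\epsilon+2\delta).
\end{equation}

In each section, the posterior mean at time $s$ is the gradient of $\log\E\exp F(\mb x+\sqrt{\gamma_c-s}\,\mb Z)$ at $\mb x=\mb Y(s)$. Also, $n\gamma_c\psi_c=-\E_Q\ip{\bb_c}{\mb Y_c(\gamma_c)-\gamma_c\bb_c}$. By dominated convergence, $\bm\psi$ and $\bm\mu(\mb t\wedge\mb g)$ are continuous in $(\mb g,\mb t)$ for each fixed $n$.

\emph{Choosing $\mb g$.} By Lemma \ref{lem:drift}, $-4P\le\psi_c\le\mu_c\le P$. So for $\eta\le\sigma^2/2$, the map $\mb t\mapsto\Phi_\eta(\mb t\wedge\mb g)$ takes values in a fixed cube $\mc K=[\kappa,2\sigma^{-2}]^\Rb$. It is monotone and continuous, and its iterates from $\mb 0$ increase to its least fixed point $\mb H_\eta(\mb g)$. This point is non-decreasing in $\eta$.

For each small $\zeta>0$ and all $\mb g'$ close enough to $\mb g$, the map for $(\mb g',\eta)$ lies between the maps for $(\mb g,\eta-\zeta)$ and $(\mb g,\eta+\zeta)$. Hence $\mb H_{\eta-\zeta}(\mb g)\le\mb H_\eta(\mb g')\le\mb H_{\eta+\zeta}(\mb g)$. It follows that
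\[
\mb g\mapsto\frac1\delta\int_\delta^{2\delta}\mb H_\eta(\mb g)\,d\eta
\]
is a continuous map of $\mc K$ into itself. By Brouwer's theorem it has a fixed point $\mb g$, and this point satisfies
\begin{equation}\label{eq:sandwich}
\mb H_\delta(\mb g)\le\mb g\le\mb H_{2\delta}(\mb g).
\end{equation}
Taking $\mb t^\star=\mb H_\delta(\mb g)$ proves (a). The second inequality implies $\mb g\le\mb H_{2\delta}(\mb g)=\Phi_{2\delta}(\mb g)$. With \eqref{eq:family}, this gives
\begin{equation}\label{eq:atg}
1+\bar\psi_rg_r\ge g_r\big(\sigma^2-2\delta+(\mb W\bm\mu(\mb g))_r\big)\ge g_r\big(\tau_r^2(\mb e)-K\delta\big).
\end{equation}
Part (b) follows by linearity in $t_r$.

\emph{Bounding the cost.} We have $\dd\ge\dd_+$, and $\dd_+$ is non-decreasing and Lipschitz. Lemma \ref{lem:drift}(b), \eqref{eq:family} and \eqref{eq:atg} therefore yield
\[
J(\mb g)\le I(\mb g,\mb e,\epsilon+2\delta)-\frac1\Rb\sum_r\dd_+(g_r\tau_r^2(\mb e))+K\delta .
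\]
Since $g_r\le1/(\sigma^2-2\delta)$, Lemma \ref{lem:scalar}(c) and \eqref{eq:Eplus} give $J(\mb g)\le E_n(\mb e)+K\delta$.

Call $\mb t\le\mb g$ \emph{open} if $\mb t\le\Phi_{2\delta}(\mb t)$. It remains to show that $J(\mb t)\le J(\mb g)$ for every open $\mb t$. At an open point, $t_r(\mb W\bm\mu(\mb t))_r\le1+\bar\psi_rt_r$. By Lemma \ref{lem:drift}(c) and the Cauchy--Schwarz inequality,
\[
2\Rb\,\frac{\partial J}{\partial t_r}\ge\sum_cW_{rc}\frac{\psi_c^2}{\mu_c(\gamma_c(\mb t))}-\frac{\bar\psi_r^2t_r}{1+\bar\psi_rt_r}\ge\frac{\bar\psi_r^2}{(\mb W\bm\mu(\mb t))_r}-\frac{\bar\psi_r^2t_r}{1+\bar\psi_rt_r}\ge0 .
\]
Starting from an open $\mb t$, iterate $\mb t\mapsto\Phi_{2\delta}(\mb t)\wedge\mb g$. By monotonicity, the iterates increase, and every point on the segment between two successive iterates is open. So $J$ does not decrease along the sequence. The iterates dominate those started from $\mb 0$, which converge to $\mb H_{2\delta}(\mb g)\wedge\mb g=\mb g$ by \eqref{eq:sandwich}. Hence $J(\mb t)\le J(\mb g)$, and (c) follows. \qed

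\section{Proofs of Theorem \ref{thm:large} and Corollary \ref{cor:cubic}}\label{app:large}

Here $\gamma=g\le\sigma^{-2}$. Write $h_g(u)=\frac12(\sqrt{gp(u)}-\sqrt{2R})_+^2$. For one section, put
\[
a=\omega_\ell\sqrt g,\qquad z_0=\sqrt{2\log M},\qquad h=\tfrac12(a-z_0)_+^2,\qquad\vartheta=\theta_1\omega_\ell^2+\theta_0\frac nL .
\]

\emph{Lower bound on $E_n$.} We claim that
\begin{equation}\label{eq:Lam}
\Lambda_\ell\le(\vartheta-h)_++2(a+1).
\end{equation}
For $a\le z_0$ this follows from $\Lambda_\ell\le\vartheta$, so let $a>z_0$. Since $\norm{\bp}^2\le\norm{\bp}_\infty$, the last two terms of \eqref{eq:F} add up to at most $(\vartheta-h)_++h(1-\norm{\bp}^2)$. For $x\ge0$ and $\pi\in[0,1]$,
\[
ax\pi-h\pi^2\le G(x):=\min\{ax,\ z_0x+x^2/2\}.
\]
Splitting $Z_j=(Z_j\wedge z_0)+(Z_j-z_0)_+$, we get
\[
F_\ell(\sqrt g\,\mb Z)\le(\vartheta-h)_++h-\log M+\log\sum_j\exp(a(Z_j\wedge z_0))+\sum_jG((Z_j-z_0)_+).
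\]
We have $\E\exp(a(Z_1\wedge z_0))\le\exp((a-z_0)z_0)\,\E\exp(z_0Z_1)=\exp(az_0)/M$. Splitting the integral at $Z_1=z_0+2a$ also gives
\[
\E[\exp G(Z_1-z_0);\,Z_1>z_0]\le(a+1)/M .
\]
By independence, the exponential of the last two terms in the bound on $F_\ell$ has mean at most $(a+2)\exp(az_0+a+1)$. Since $h-\log M+az_0=a^2/2$, this proves \eqref{eq:Lam}.

As $a=O(\sqrt{\log M})$, summing over sections yields
\[
\Lambda(g,\bt)\le\int_0^1\big(\theta_1p(u)+\theta_0-h_g(u)\big)_+du+o(1),
\]
uniformly in $g$ and in bounded $\bt$. Given $e$, let $x$ be the largest point of $[0,1-\epsilon]$ with $\int_x^1p\ge e$. If $x=1-\epsilon$, take $(\theta_0,\theta_1)=(h_g(x),0)$. Otherwise $\int_x^1p=e$, and we take $(\theta_0,\theta_1)=(0,h_g(x)/p(x))$. Both $h_g$ and $h_g/p$ are non-increasing, so in either case $I(g,e,\epsilon)\ge\int_x^1h_g-o(1)$. Since $\sigma^2+e\le\tau_x^2$, \eqref{eq:Eplus} gives $E_n\ge E_\infty-o(1)$.

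\emph{Upper bound on $E_n$.} Fix $x\le1-\epsilon$ and $\delta>0$. In each section with $\ell/L\ge x-\delta$, lower the mean of the true coordinate of $\mb Y/\sqrt g$ from $a$ to $\min\{a,z_0-\sqrt{z_0}\}$. Call the resulting law $Q$. Then $\frac1n\KL(Q\|P_g)\le\int_x^1h_g+K\delta+o(1)$.

The largest of $M-1$ standard Gaussians exceeds $z_0-1$ with probability tending to one. So the Bayes error probability of each modified section tends to one, and so does its normalized squared error, uniformly in $g$. Thus $\ser(Q)\ge\epsilon$ and $\mse_1(Q)\ge e$ for some $e=\int_x^1p-o(1)$ that does not depend on $g$. By \eqref{eq:var}, $I(g,e,\epsilon)\le\frac1n\KL(Q\|P_g)$. Using \eqref{eq:Eplus}, minimizing over $x$ and letting $\delta\to0$ proves Theorem \ref{thm:large}. \qed

\emph{Corollary \ref{cor:cubic}(a).} For this allocation, $\tau_x^2=(P+\sigma^2)\exp(-2\mc Cx)$ and $p(x)=2\mc C\tau_x^2$. With $w=\sqrt{g\tau_x^2}\in[1,\exp(\mc C(1-x))]$, the objective in \eqref{eq:Einf} is
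\[
\mc C\int_0^{1-x}\big(w\exp(-\mc Cu)-\sqrt\rho\big)_+^2du-\dd(w^2).
\]
The minimum over $x$ is therefore at $x=1-\epsilon$. Extending the integral to infinity gives the upper bound
\[
\tfrac12(1+3\rho)-2w\sqrt\rho+(1+\rho)\log w-\tfrac12\rho\log\rho ,
\]
with equality when $w\exp(-\mc C\epsilon)\le\sqrt\rho$. This bound is maximized at $w=(1+\rho)/(2\sqrt\rho)$. By the assumption on $\rho$, that point is admissible and gives equality. Substituting it proves \eqref{eq:closed}.

\emph{Corollary \ref{cor:cubic}(b).} Fix a set of $uL$ sections with $u>\epsilon$. Its total power $P'$ is at least $\sigma^2(\exp(2\mc Cu)-1)$. Consider the event that some message differing from $\bb$ in exactly these sections is at least as likely as $\bb$. For each $\nu\in[0,1]$, Gallager's bound for Gaussian codewords \cite{Gallager} shows that its probability is at most
\[
\exp\Big\{-n\nu\Big[\frac12\log\Big(1+\frac{P'}{\sigma^2(1+\nu)}\Big)-uR\Big]\Big\}\le\exp\Big\{-nu\nu\Big[\frac{\mc C}{1+\nu}-R\Big]\Big\}.
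\]
The second inequality uses concavity of the logarithm. Take $1+\nu=\sqrt{\mc C/R}$, and sum over the at most $2^L=\exp(o(n))$ sets. \qed

\end{document}
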